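# MixCorner: Mixup-Based Robustness Transfer via Exact Recovery of Nondegenerate Deep ReLU Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation on mixup examples can pass the adversarial robustness of a teacher to a student that never sees an adversarial example. Such examples lie on line segments between natural inputs, and it is unclear how they could determine a deep ReLU network elsewhere. Can a student obtain the whole teacher from them efficiently? We show that it can for nondegenerate, fully connected teachers, given exact logits and exact real arithmetic. Our algorithm, MixCorner, reads the logits on randomly drawn mixup examples and returns a student that equals the teacher on all of $\mathbb R^d$. The student thus has the teacher's robust accuracy under every threat model.

The guarantee covers any teacher with randomly perturbed weights, under mild conditions on the widths and the data and three conditions on the hidden layers: bounded gradients, diverse activation patterns, and a lower bound on the joint density of connected pre-activations at zero. We verify these conditions for Gaussian data and Gaussian hidden weights with a centered ReLU. In that model the running time is polynomial at every constant depth, and up to logarithmic depth when the widths and the input dimension are comparable. The layers need not shrink. The degree of the polynomial is very large.

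## 1 Introduction

Adversarial training [2] produces robust classifiers, but it solves an inner maximization problem at every step. Robustness transfer tries to pay this cost once, by training a robust teacher and distilling it [3, 4]. Awais et al. [1] found that the distillation stage needs no adversarial examples either. Their method, MixACM, matches the logits and channel statistics of the teacher on mixup examples [5], and the student inherits most of the teacher's robustness.

The accompanying theory leaves a gap. Their generalization bound contains the worst-case distance between student and teacher over a perturbation ball. They relate a worst-case loss to the mixup loss by a second-order expansion at the training points, following [6]. For a ReLU network, this expansion only describes the linear region containing the training point, and an adversary is free to leave that region.

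There are also reasons to doubt that the gap can be closed. Learning deep ReLU networks to uniform accuracy takes exponentially many queries in the worst case [20]. Learning them on average is cryptographically hard, even with adaptive queries [17]. Mixup looks much weaker than adaptive querying, since its examples are drawn without consulting the teacher.

Can random mixup examples transfer a deep teacher, with all of its worst-case behavior, in polynomial time? We show that they can when the teacher is nondegenerate and its logits are exact. The key property of mixup is that it reuses each input with many partners. The segments leaving one input reveal the teacher's affine pieces around that input. Occasionally the input lies near a *corner*, where three neurons change sign. The eight pieces at a corner reveal a ratio of two weights, however deep in the network these weights are.

Our contributions are as follows.

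1. We give an algorithm that recovers a fully connected ReLU teacher exactly from its logits on random mixup examples. It applies to teachers with perturbed weights under the assumptions of Section 3, and uses a number of real operations polynomial in a size parameter $N$ (Theorem 4.1).
2. We verify the assumptions for centered Gaussian networks on Gaussian data. Here $N$ is polynomial at constant depth, and at logarithmic depth for comparable widths (Theorem 4.2). To our knowledge, polynomial-time exact recovery of random ReLU networks with more than two hidden layers had not been proved even with adaptive queries.
3. In these settings, robustness transfers without loss and without adversarial examples, gradients or access to hidden layers (Corollary 4.3).

## 2 Related Work

**Robustness Transfer and Mixup.** Robust distillation has used adversarial examples [3], input gradients [4], and mixup with feature matching [1]. The value of mixup for distillation is well documented empirically [7, 9]. Lee and Chung [8] analyze adversarial distillation in a patch model of the data. We ask what mixup examples reveal about a deep teacher.

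**Recovering Networks from Queries.** Querying along segments between examples goes back to Baum [10]. Polynomial-time guarantees are known for one hidden layer [11, 12]. Daniely and Granot [13] handle two hidden layers under further restrictions, including a first layer narrower than the input.

For deeper networks, the closest works are the following.

- Rolnick and Kording [14] recover weights from the way one neuron's boundary bends where it crosses another's.
- Carlini, Jagielski and Mironov [15] read weight ratios from gradient jumps and peel off layers in order, using repeated observations to recognize neurons.
- Canales-Martínez et al. [16] replace an exponential search over neuron signs by efficient heuristics.

We take the bending and peeling ideas from these works. Their methods choose queries adaptively and are not proved to succeed in polynomial time. The new ingredients here are the extraction of affine pieces from passive mixup data, the matching of weight ratios across unrelated corners, and a complete analysis that includes expanding layers.

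**Learning from Random Examples.** From independent examples, deep ReLU networks can be learned in time exponential in their size [25]. Random networks of constant depth admit an approximation scheme whose exponent grows with the accuracy [19]. Perturbing the weights does not by itself remove hardness [18]. For smooth activations, polynomially many exact samples identify a network [22], although this does not give an efficient algorithm.

## 3 Setup

**Teacher.** The teacher has $L\ge2$ hidden layers of widths $m_1,\dots,m_L$. Put $m_0=d$ and $M=m_1+\dots+m_L$. Let $\phi(t)=(t_+-\mu)/\nu$ be the ReLU, shifted and scaled to have mean $0$ and variance $1$ on a standard Gaussian. Thus $\mu=(2\pi)^{-1/2}$ and $\nu^2=1/2-\mu^2$. The network is

$$
u_0=\frac{(1,x)}{\sqrt d},\qquad g_l=W_lu_{l-1},\qquad u_l=\frac{(1,\phi(g_l))}{\sqrt{m_l}},\qquad f^T(x)=W_{L+1}u_L .
$$

Every fully connected ReLU network has this form. We also use the standard form $g_k=\sum_jw_{kj}(g_j)_++b_k$, with the input coordinates in place of $(g_j)_+$ in the first layer. Each weight $w_{kj}$ is a fixed multiple of an entry of some $W_l$.

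The hidden weights are $W_l=\bar W_l+\sigma G_l$. Here $\bar W_l$ is arbitrary, $0<\sigma\le1$, and the entries of the $G_l$ are independent standard Gaussians. The output layer may depend on the hidden layers in any way, provided that its first row has a conditional density. An arbitrarily small perturbation ensures this. We write $f$ for the first logit.

**Patterns.** A pattern $s\in\{0,1\}^M$ declares each neuron active or inactive. Replacing each $(g_v)_+$ by $s_vg_v$ turns $g_v$ and $f$ into affine functions $g_v^s$ and $F^s$. They agree with $g_v$ and $f$ at inputs whose pattern is $s$. A *connected triple* $(j,j',k)$ consists of two distinct neurons $j,j'$ in one hidden layer and a neuron $k$ in the next hidden layer.

**Size Parameter.** Let $C_0$ be a sufficiently large absolute constant. We fix integers $N\ge C_0$ and $r$ such that there are at most $N$ logits and

$$
C_0\log N\le r\le\min_{0\le l\le L}m_l,\qquad m_{l-1}\le(r-3)m_l\ \ (2\le l\le L),\qquad N\ge\frac{d+M}{\sigma}\prod_{l=1}^L\frac{2\sqrt{m_l/r}}{\sigma}. \tag{1}
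$$

We have not optimized the following exponents:

$$
\lambda=N^{-150},\qquad\delta=N^{-191},\qquad n=N^{576},\qquad\zeta=N^{-1200}.
$$

For an input $x$, write $x^\circ=(1-\lambda)x$.

**Mixup Examples.** A pool of $2n$ inputs is drawn independently from a distribution $P$. A mixup example is $(1-t)x+ty$, where $(x,y)$ is a uniformly random ordered pair from the pool and $t$ is uniform on $[0,1]$. The learner knows $N$ and $L$. It receives $N^{1500}$ independent examples, each with its pair, its weight $t$ and the teacher's logits. Real arithmetic operations and comparisons have unit cost.

**Assumptions.** Let $X,X'\sim P$ be independent. For the data we assume:

- **(D)** $P$ has a density, and $\Pr(\|X\|>N)\le\zeta$. Every three-dimensional orthogonal projection of $P$ has density at least $1/N$ on the ball of radius $1/N$ about the origin.

Isotropic log-concave distributions satisfy (D) [23]. We call the teacher *nondegenerate* if its realized weights satisfy the following.

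- **(T1) Bounded gradients.** All hidden weights satisfy $|w_{kj}|\le N$, and $\|\nabla g_v^s\|\le N$ for all $v$ and $s$.
- **(T2) Diverse patterns.** With probability at least $1-\zeta$, every hidden layer has at least $r$ neurons that are active at $X^\circ$ and inactive at $X'^\circ$.
- **(T3) Corners meet the data.** Every connected triple satisfies
$$\Pr\big(|g_j(X^\circ)|,|g_{j'}(X^\circ)|,|g_k(X^\circ)|\le\delta\big)\ge\delta^3/N .$$

## 4 Analysis: Can Mixup Examples Reveal a Deep Teacher?

### 4.1 Theoretical Analysis

**Exact Recovery.** Our main result concerns the algorithm of Section 5.

**Theorem 4.1.** *Assume (1) and (D). MixCorner uses $N^{O(1)}$ real operations and outputs a ReLU network $f^S$. The probability that the teacher is nondegenerate and yet $f^S\ne f^T$ somewhere on $\mathbb R^d$ is at most $1/N$. The probability is over the weights, the pool and the examples.*

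The student has the teacher's hidden widths, together with a skip connection from layer $L-1$ to the output. The product in (1) is polynomial at constant depth when $1/\sigma$ is polynomial. It is also polynomial at logarithmic depth when $1/\sigma$ and the ratios $m_l/r$ are bounded.

Some assumption like (T3) is necessary. If a neuron is inactive on the convex hull of the data, mixup examples say nothing about its outgoing weights.

**Random Teachers.** The assumptions hold for typical hidden layers.

**Theorem 4.2.** *There are absolute constants $c_0,C>0$ with the following property. Let $m\ge C$, $1\le\rho\le\sqrt m$ and $2\le L\le c_0\log m$. Suppose that $d,m_1,\dots,m_L\in[m,\rho m]$, that $P=\mathcal N(0,I_d)$, and that the hidden matrices $W_l$ have independent standard Gaussian entries. Put $N=\lceil m^3(7\rho)^L\rceil$ and $r=\lfloor m/10\rfloor$.*

*Then (1) and (D) hold, and the teacher is nondegenerate with probability at least $1-1/m$. Hence, for any output layer allowed in Section 3, MixCorner recovers the teacher with probability at least $1-2/m$ in $(m\rho^L)^{O(1)}$ real operations.*

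This is polynomial in $m$ if either $L$ or $\rho$ is bounded.

**Robustness Transfer.** Equal functions have equal worst-case losses.

**Corollary 4.3.** *Whenever MixCorner succeeds, for every test distribution, loss $\ell$ and perturbation set $\Delta$,*

$$
\mathbb E\sup_{\xi\in\Delta}\ell\big(f^S(x+\xi),y\big)=\mathbb E\sup_{\xi\in\Delta}\ell\big(f^T(x+\xi),y\big).
$$

In particular, the worst-case distillation term in Theorem 4.1 of [1] vanishes. The test distribution need not be related to $P$. The proofs are in the supplementary material.

### 4.2 Considerations for Algorithmic Design

A single segment shows only one direction of each affine piece that it crosses. To assemble a piece, we must recognize it on $d$ different segments. If the segments share an endpoint $x$, the value of the piece at $x$ serves as a label. This value is found by extending the piece along the segment, even when $x$ lies in a different region.

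Now consider a corner of a connected triple $(j,j',k)$. Switching $k$ changes $f$ by a multiple of $g_k$. Switching $j$ changes $g_k$ by $w_{kj}g_j$. Comparing the effects of $j$ and $j'$ cancels the unknown multiple and gives $w_{kj}/w_{kj'}$. This works even when the layer is much wider than the input.

The learner does not know which neuron $k$ it has met, or in which layer. If $k$ lies deeper than the next layer, the observed ratio depends on the intervening activation pattern, and it never appears twice. If $k$ lies in the next layer, the ratio recurs. The recurring ratios are then joined into rows by a multiplicative consistency test.

## 5 Methodology

Call the first $n$ inputs *anchors* and the others *partners*. For each anchor $x$ and partner $y$, retain two examples $z_i=(1-\lambda_i)x+\lambda_iy$ with distinct weights $\lambda_1,\lambda_2\in[\lambda,\lambda+\lambda^2]$. If a required example is missing, or a step below has no unique answer, the algorithm outputs zero.

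### 5.1 Reading Affine Pieces

Draw the line through $(\lambda_1,f(z_1))$ and $(\lambda_2,f(z_2))$. Let $I$ be its value at $0$ and $E_y$ its value at $1$. For each anchor $x$, group the partners by $I$ and discard groups with fewer than $d$ members. For each remaining group, find the affine function $A$ with $A(x)=I$ and $A(y)=E_y$ for all members $y$. These functions form the list $\mathcal A(x)$.

### 5.2 Recovering the First Layer

At each anchor, record all differences of two distinct members of $\mathcal A(x)$, up to a nonzero scalar. Keep the differences recorded at two or more anchors. These are the first-layer functions $\hat g_j$.

### 5.3 Recovering the Weights of Layer $l$

For $l=2,\dots,L$, perform this step and the next. The algorithm already has functions $\hat g_v=\alpha_vg_v$ for all neurons in layers below $l$. The unknown scalars $\alpha_v$ are nonzero, and they are positive in layers below $l-1$. Put $\hat w_{kj}=w_{kj}/|\alpha_j|$.

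Use each anchor that has eight listed functions and at which exactly two known neurons change sign between the groups, both in layer $l-1$. Call them $j,j'$. For $i,i'\in\{0,1\}$, two groups have $\mathbb 1\{\hat g_j>0\}=i$ and $\mathbb 1\{\hat g_{j'}>0\}=i'$. Let $J_{ii'}$ be the difference of their functions. Fix the sign of $J_{00}$, and choose the signs of $J_{10}$ and $J_{01}$ so that

$$
J_{10}-J_{00}=a_j\hat g_j,\qquad J_{01}-J_{00}=a_{j'}\hat g_{j'} \tag{2}
$$

for scalars $a_j,a_{j'}$. Here $\hat g_j,\hat g_{j'}$ denote their local affine forms. Record $a_j/a_{j'}$ for the pair $(j,j')$, and its inverse for $(j',j)$. Let $R_{jj'}$ be the set of values recorded at two or more anchors.

Number the neurons of layer $l-1$ arbitrarily. Each $\omega\in R_{21}$ starts a row $k$, with $\omega_{k1}=1$ and $\omega_{k2}=\omega$. For $j\ge3$, let $\omega_{kj}$ be the element of $R_{j1}$ that satisfies $\omega_{kj}/\omega\in R_{j2}$.

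### 5.4 Recovering Signs and Biases

For each row $k$, take an anchor that recorded $\omega_{k2}$ in $R_{21}$, with $j=1$ and $j'=2$ in (2). Let $i_j^{(k)}=\mathbb 1\{\hat g_j>0\}$ on its groups labeled $00$, and let $\hat g_j^{(k)}$ be the local affine form of $\hat g_j$ there. Solve the identities of affine functions

$$
\frac{J_{00}}{a_1}=\sum_j\omega_{kj}\big(i_j^{(k)}-\tau_j\big)\hat g_j^{(k)}+\hat b_k\qquad\text{for all }k. \tag{3}
$$

This is a linear system in real unknowns $\tau_j$ and $\hat b_k$. Negate each $\hat g_j$ with $\tau_j=1$. Then set $\hat g_k=\sum_j\omega_{kj}(\hat g_j)_++\hat b_k$.

### 5.5 Recovering the Output

Fit each logit on the retained examples by a linear combination of $1$ and the functions $(\hat g_v)_+$ for $v$ in layers $L-1$ and $L$. The result is $f^S$.

## 6 Limitations

The algorithm uses equality tests on exact real numbers. We prove no bound on bit complexity or tolerance to noise, and the exponents are far from practical. The analysis does not cover weight sharing. We have not shown that adversarially trained hidden layers satisfy (T2) and (T3). MixCorner is a different procedure from gradient descent on the MixACM loss, so our results describe what mixup examples make efficiently recoverable. We report no experiments.

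## 7 Conclusion

For nondegenerate, fully connected ReLU teachers, exact logits on random mixup examples suffice for complete robustness transfer. The cost is polynomial in the size parameter, and polynomial in the width for centered Gaussian networks of comparable widths and up to logarithmic depth. Reusing each input with many partners supplies the local information that earlier extraction methods obtain by adaptive search. Noise tolerance and convolutional teachers remain open.

# Supplementary Material

## A Theoretical Results

We first show that the sample contains the corners that the algorithm needs. We then exclude accidental equalities and check each step. Finally we treat random teachers. Throughout, $c$ and $C$ denote positive absolute constants.

### A.1 Proof of Theorem 4.1

#### The sample

Given a point $x^\circ$ and a connected triple, let $s$ be the pattern at $x^\circ$ with $j,j'$ set to inactive. Let $\Gamma$ be the $3\times d$ matrix with rows $\nabla g_j^s,\nabla g_{j'}^s,\nabla g_k^s$.

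**Lemma A.1.** *Fix $x^\circ$. The following bounds hold over the choice of weights.*

*(a) Any $h$ distinct neurons all satisfy $|g_v(x^\circ)|\le t$ with probability at most $(Nt)^h$.*

*(b) Fix a connected triple. Consider the event that its three pre-activations at $x^\circ$ lie in $[-\delta,\delta]$, every hidden layer has at least $r$ active neurons at $x^\circ$, (T1) holds, and $\sigma_{\min}(\Gamma)<N^{-36}$. This event has probability at most $4N^{-10}(N\delta)^3$.*

**Proof.** Given the earlier layers, the pre-activations in layer $l$ are independent Gaussians. Their standard deviation is $\sigma\|u_{l-1}\|\ge\sigma/\sqrt{m_{l-1}}\ge1/N$. This gives (a).

For (b) we use Gaussian conditioning, as in [24]. Condition on all pre-activations at $x^\circ$, and assume that each layer has at least $r$ active neurons. The vectors $u_l=u_l(x^\circ)$ are now fixed. Each $W_l$ is a fixed matrix plus $\sigma G_l'\Pi_l$, where $\Pi_l$ projects onto $u_{l-1}^\perp$ and the $G_l'$ are independent standard Gaussian matrices.

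Choose orthonormal vectors $v_1,v_2,v_3\perp x^\circ$. Let $T_{l,i}$ be the derivative of $u_l$ in direction $v_i$ under the pattern $s$, and put

$$
D_l=\min_{i\le3}\operatorname{dist}\big(T_{l,i},\operatorname{span}(u_l,T_{l,1},\dots,T_{l,i-1})\big).
$$

Then $D_0=d^{-1/2}$. Reveal the earlier layers, and then $W_lT_{l-1,1},W_lT_{l-1,2},W_lT_{l-1,3}$ in order. Each of these vectors is conditionally a fixed shift plus independent Gaussian coordinates of standard deviation at least $\sigma D_{l-1}$.

The vector $T_{l,i}$ consists of the active coordinates of $W_lT_{l-1,i}$, divided by $\nu\sqrt{m_l}$. The space of active coordinates contains a subspace of dimension at least $r-5$ that is orthogonal to $u_l,T_{l,1},\dots,T_{l,i-1}$. Shifting a centered Gaussian cannot increase the probability of a centered ball, by Anderson's inequality. Also $\Pr(\chi^2_{r-5}<r/4)\le e^{-cr}$ and $\nu<1$. Hence

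$$
D_l\ge\tfrac12\sigma\sqrt{r/m_l}\,D_{l-1}
$$

except with probability $3e^{-cr}$. By (1), we therefore have $\sigma D_l\ge1/N$ in every layer before that of $k$, except with probability $3Le^{-cr}\le N^{-10}$.

These quantities do not involve the rows $j,j',k$ of the matrices $G'_l$, because $j$ and $j'$ are inactive in $s$. Reveal the columns $\Gamma v_1,\Gamma v_2,\Gamma v_3$ in order. The entries of each column are conditionally independent Gaussians of standard deviation at least $1/N$. Each column is thus at distance at least $N^{-11}$ from the span of the previous columns, except with probability $N^{-10}$.

The resulting $3\times3$ determinant is at least $N^{-33}$ in absolute value. Under (T1), this gives $\sigma_{\min}(\Gamma)\ge N^{-33}/(3N^2)\ge N^{-36}$. The conditional failure probability is at most $4N^{-10}$. Multiplying by the bound in (a) proves (b). ∎

Call a neuron $v$ *undecided* at an anchor $x$ if $|g_v(x^\circ)|\le2N^2\lambda$. The *local patterns* of $x$ are those that agree with the pattern at $x^\circ$ outside the undecided neurons.

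**Lemma A.2.** *Outside an event of probability $1/N$, a nondegenerate teacher and its sample satisfy the following.*

- **(S1)** *Every anchor and partner have two retained examples.*
- **(S2)** *Every anchor has at most three undecided neurons, and all its retained examples have local patterns.*
- **(S3)** *Every local pattern has at least $r-3$ active neurons in each layer. For any two distinct anchors, each layer has at least $r-6$ neurons that are active in all local patterns of the first and inactive in all local patterns of the second.*
- **(S4)** *Every connected triple is the undecided set of at least two anchors with the following property. For each of the eight local patterns, at least $d$ partners have both retained examples in that pattern.*

**Proof.** A given example has a prescribed pair and a weight in $[\lambda,\lambda+\lambda^2]$ with probability at least $\lambda^2/(4n^2)=N^{-1452}/4$. So (S1) fails with probability at most $n^2e^{-N}$.

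All inputs have norm at most $N$, except with probability $2n\zeta$. Each retained example then satisfies

$$
\|z-x^\circ-\lambda y\|\le2N\lambda^2,\qquad\|z-x^\circ\|\le2N\lambda. \tag{4}
$$

By (T1), each $g_v$ is $N$-Lipschitz, so only undecided neurons can change sign. By Lemma A.1(a), the probability that some anchor has four undecided neurons is at most $nM^4(2N^3\lambda)^4\le16N^{-8}$. This gives (S2). Property (S3) follows from (S2) and (T2), with failure probability $n^2\zeta$.

For fixed weights, sum over all connected triples the $P$-measure of the inputs $x$ for which the event of Lemma A.1(b) occurs. The expected sum is at most $4N^{-4}\delta^3$. By Markov's inequality, the sum is at most $\delta^3/(4N)$ except with probability $16N^{-3}$.

Call an anchor *good* for a triple if its three pre-activations at $x^\circ$ lie in $[-\delta,\delta]$ and $\sigma_{\min}(\Gamma)\ge N^{-36}$. By (T2) and (T3), an anchor is good with probability at least

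$$
\delta^3/N-\delta^3/(4N)-\zeta\ge\delta^3/(2N).
$$

Since $n\delta^3=N^3$, every triple has two good anchors, except with probability $N^3e^{-N}$. By (S2), the triple is exactly the undecided set at these anchors.

Fix a good anchor and put $\varepsilon=N^{-39}$. Consider a partner $y$ with $\|y\|\le N$ for which $\Gamma y$ lies in the cube of side $\varepsilon$ centered at $(\pm\varepsilon,\pm\varepsilon,\pm8N\varepsilon)$. At $x^\circ$ and at the retained examples, we have $g_j=g_j^s$, $g_{j'}=g_{j'}^s$ and

$$
g_k=g_k^s+w_{kj}(g_j)_++w_{kj'}(g_{j'})_+ .
$$

Thus $g_j^s,g_{j'}^s,g_k^s$ are at most $3N\delta$ in absolute value at $x^\circ$. By (4), each coordinate of $(g_j^s,g_{j'}^s,g_k^s)(z)/\lambda$ differs from the corresponding coordinate of $\Gamma y$ by at most $3N\delta/\lambda+2N^2\lambda\le\varepsilon/4$.

It follows that $g_j(z)$ and $g_{j'}(z)$ have the prescribed signs, with absolute values at most $2\varepsilon\lambda$. Moreover, $|g_k^s(z)|\ge7N\varepsilon\lambda$, which exceeds the two correction terms combined. So $g_k(z)$ also has the prescribed sign, at both retained examples.

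The preimage of the cube in the row space of $\Gamma$ lies in the ball of radius $10N\varepsilon N^{36}\le1/N$. Its volume is at least $\varepsilon^3/N^3$. By (D), a partner qualifies with probability at least $N^{-121}-\zeta$. The partners are independent of the weights and anchors. A Chernoff bound therefore gives (S4), except with probability $8ne^{-N}$. The failure probabilities sum to less than $1/N$. ∎

#### Excluding accidental equalities

The weights $w_{kj}$, including those of the first logit, have a joint density. So any finite collection of nonzero polynomials in them is almost surely nonvanishing. There are finitely many patterns, so we may apply this to all patterns at once, including those that depend on the weights.

Call a pattern *full* if it has at least $r-3$ active neurons in each layer. Let $\beta_v(s)$ be the sum of the weight products over all paths from $v$ to the first logit whose intermediate neurons are active in $s$. Define $\gamma_{kv}(s)$ in the same way for paths from $v$ to a neuron $k$ in a later layer.

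**Lemma A.3.** *Almost surely, the following hold for all full patterns.*

*(a) All $\beta_v(s)$ and $\gamma_{kv}(s)$ are nonzero. If $s\ne s'$, then $\nabla F^s\ne\nabla F^{s'}$. If $j$ lies in an earlier layer than $k$, then $\nabla g_j^s$ and $\nabla g_k^s$ are linearly independent.*

*(b) Let $2\le l\le L$, and assign a full pattern $s^{(k)}$ to each neuron $k$ of layer $l$. If $\sum_j\tau_jw_{kj}\nabla g_j^{s^{(k)}}=0$ for all these $k$, where $j$ ranges over layer $l-1$, then $\tau=0$.*

**Proof.** Distinct paths give distinct monomials. In a full pattern, every active neuron lies on an active path from an input to the output. This proves the first two claims of (a). For the third, choose vertex-disjoint paths from two different inputs to $j$ and $k$, through active intermediate neurons. Setting their weights to one and all other weights to zero makes the gradients independent.

For (b), use (1) to partition layer $l-1$ into $m_l$ blocks of size at most $r-3$, indexed by $k$. For each $k$, disjoint paths again show that the gradients $\nabla g_j^{s^{(k)}}$, for $j$ in block $k$, are independent for some choice of earlier weights. A product of nonzero polynomials is nonzero, so one choice works for all $k$.

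Set $w_{kj}=1$ on block $k$ and $w_{kj}=0$ elsewhere. The system now has full column rank. One of its maximal minors is therefore a nonzero polynomial. ∎

We need one more observation. Let $q,\tilde q$ be vectors indexed by layer $l$ whose entries are polynomials in the weights after layer $l$. Let $w_{\cdot j}$ and $w_{\cdot j'}$ be two distinct columns of the weights entering layer $l$. Consider

$$
Q_\pm=\langle q,w_{\cdot j}\rangle\langle\tilde q,w_{\cdot j'}\rangle\pm\langle q,w_{\cdot j'}\rangle\langle\tilde q,w_{\cdot j}\rangle . \tag{5}
$$

The coefficient of $w_{vj}w_{v'j'}$ is $q_v\tilde q_{v'}\pm q_{v'}\tilde q_v$. Hence **both $Q_\pm$ are nonzero polynomials if $q,\tilde q$ are nonzero and have different supports**. Also, $Q_-$ is nonzero whenever some $2\times2$ minor of $(q,\tilde q)$ is a nonzero polynomial. We apply these facts to finitely many pairs $q,\tilde q$ determined by patterns.

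#### Correctness of the algorithm

Assume (S1)–(S4) and the almost sure statements above. Almost surely, no pre-activation vanishes at a retained example.

**Affine pieces.** Suppose that $z_1,z_2$ have patterns $s,s'$. Then

$$
I=\frac{\lambda_2F^s(x)-\lambda_1F^{s'}(x)}{\lambda_2-\lambda_1}+\frac{\lambda_1\lambda_2}{\lambda_2-\lambda_1}\big\langle\nabla F^s-\nabla F^{s'},\,y-x\big\rangle .
$$

If $s=s'$, then $I=F^s(x)$ and $E_y=F^s(y)$. If $s\ne s'$, the displayed expression is a nonconstant affine function of $y$, by Lemma A.3(a). Since $P$ has a density, this value is almost surely shared with no other partner.

Almost surely, the values $F^s(x)$ are distinct for distinct full patterns, and any $d+1$ inputs are affinely independent. Thus each listed function is $F^s$ for a local pattern $s$, and all examples in its group have pattern $s$. At the anchors in (S4), all eight functions are listed.

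**First layer.** Every first-layer neuron $j$ belongs to a connected triple. At two anchors, switching only $j$ gives a difference $\pm\beta_j(s)g_j\ne0$. So $g_j$ is kept. Distinct first-layer functions are almost surely not proportional.

Conversely, suppose that $F^s-F^{s'}$ at one anchor is proportional to $F^{\tilde s}-F^{\tilde s'}$ at another. The first gradient is $\sum_vq_vw_{v\cdot}$, where $v$ ranges over the first layer and

$$
q_v=s_v\beta_v(s)-s'_v\beta_v(s').
$$

Define $\tilde q$ in the same way. Both vectors are nonzero. Proportionality gives $Q_-=0$ in (5), with $l=1$ and two input coordinates as columns. So $q$ and $\tilde q$ have the same support.

Suppose that $s$ and $s'$ differ beyond the first layer. Take a first-layer neuron $v$ supplied by (S3). The active paths from $v$ differ under $s$ and $s'$, so $q_v\ne0$, whereas $\tilde q_v=0$. This is a contradiction. The same argument applies to $\tilde s,\tilde s'$.

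Both pairs therefore differ only in the first layer, on the same set of neurons. If this set contains two neurons $j\ne j'$, the corresponding minor of $(q,\tilde q)$ is

$$
\pm\beta_j(s)\beta_{j'}(\tilde s)\pm\beta_{j'}(s)\beta_j(\tilde s).
$$

Up to sign, this has the form (5) with $l=2$ and the vectors $(s_k\beta_k(s))_k$ and $(\tilde s_k\beta_k(\tilde s))_k$. Their supports differ by (S3), so the minor is a nonzero polynomial. This contradicts $Q_-=0$. Hence exactly one neuron $j$ is switched, and the kept function is a multiple of $g_j$.

**Weights of layer $l$.** Assume the inductive hypothesis stated in Section 5.3. By (S2), an anchor used in that step has exactly three undecided neurons. They are $j,j'$ and a neuron $k$ in layer $l$ or later.

The quantities $\beta_k,\gamma_{kj},\gamma_{kj'}$ are the same in all eight local patterns. Write $g_k^{ii'}$ for the affine form of $g_k$ on the groups labeled $ii'$. Then $J_{ii'}=\pm\beta_kg_k^{ii'}$. Whichever sign $\alpha_j$ has,

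$$
g_k^{10}-g_k^{00}=\frac{\gamma_{kj}}{|\alpha_j|}\,\hat g_j ,
$$

and the same holds for $j'$. By Lemma A.3(a), $g_k^{00}$ is not a multiple of $g_j$ or of $g_{j'}$. The signs in (2) are therefore uniquely determined, and the recorded ratio is

$$
\frac{a_j}{a_{j'}}=\frac{\gamma_{kj}/|\alpha_j|}{\gamma_{kj'}/|\alpha_{j'}|}.
$$

Write $\gamma_{kj}=\langle q,w_{\cdot j}\rangle$ and $\gamma_{kj'}=\langle q,w_{\cdot j'}\rangle$, with $q$ indexed by layer $l$. If $k$ lies in layer $l$, then $q$ is the unit vector at $k$. Otherwise $q_v=s_v\gamma_{kv}(s)$, whose support is the active set of layer $l$.

Suppose that two anchors record the same ratio. By (5), their vectors $q$ have the same support. By (S3), this forces both anchors to involve the same neuron $k$ of layer $l$. Together with (S4), this proves

$$
R_{jj'}=\{\hat w_{kj}/\hat w_{kj'}:k\text{ in layer }l\},
$$

with distinct values for distinct $k$.

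The consistency test joins a value from neuron $k$ in $R_{21}$, a value from $k'$ in $R_{j1}$, and a value from $k''$ in $R_{j2}$ exactly when

$$
w_{k'j}\,w_{k1}\,w_{k''2}=w_{k''j}\,w_{k'1}\,w_{k2}.
$$

These monomials coincide only if $k=k'=k''$. Almost surely, therefore, $\omega_{kj}=\hat w_{kj}/\hat w_{k1}$ for every $k$ and $j$.

**Signs and biases.** At the anchor chosen for $k$, we have $J_{00}/a_1=g_k^{00}/\hat w_{k1}$. Moreover,

$$
|\alpha_j|(g_j)_+=\big(\mathbb 1\{\hat g_j>0\}-\mathbb 1\{\alpha_j<0\}\big)\hat g_j .
$$

So $\tau_j=\mathbb 1\{\alpha_j<0\}$ and $\hat b_k=b_k/\hat w_{k1}$ solve (3). Taking gradients and applying Lemma A.3(b) shows that $\tau$ is unique. The biases are then unique as well. After the sign changes, every $\alpha_j$ in layer $l-1$ is positive, and $\hat g_k=g_k/\hat w_{k1}$. This completes the induction.

**Output.** For $k$ in layer $L$, the function $(g_k)_+$ is a linear combination of $(\hat g_k)_+$ and $\hat g_k$. The function $\hat g_k$ is an affine combination of the neurons of layer $L-1$. Hence every logit lies in the span used in Section 5.5.

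Suppose that a combination $\psi$ in this span vanishes on the retained examples. Take an anchor from (S4) for a triple $(j,j',k)$ with $k$ in layer $L$. Each of the eight affine pieces of $\psi$ vanishes on $d$ lines through the anchor in independent directions. Each piece is therefore zero.

Comparing pieces that differ only in $k$ shows that the coefficient of $(\hat g_k)_+$ is zero. This holds for every $k$ in layer $L$. Comparing pieces that differ only in $j$ then removes the coefficients in layer $L-1$, and the constant must vanish too. The fit is thus unique and equals $f^T$ everywhere.

Every step consists of polynomially many comparisons and linear systems of polynomial size. This proves Theorem 4.1. ∎

### A.2 Proof of Theorem 4.2

Here $\bar W_l=0$ and $\sigma=1$. Note that $\log N=O(\log^2m)$. Condition (D) is immediate. For (1), use $2\sqrt{m_l/r}\le7\sqrt\rho$, $d+M\le m^3$ and $\rho\le\sqrt m$.

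Except with probability $Le^{-cm}$, every hidden matrix has operator norm at most $3\sqrt{\rho m}$. Then $|w_{kj}|\le7\rho$ and

$$
\|\nabla g_v^s\|\le3\sqrt\rho\,(3\sqrt\rho/\nu)^{L-1}\le N .
$$

This proves (T1).

Call a pair of vectors $(u,u')$ *nearly orthonormal* if $|\|u\|^2-1|$, $|\|u'\|^2-1|$ and $|\langle u,u'\rangle|$ are all at most $m^{-1/5}$.

**Lemma A.4.** *With probability at least $1-e^{-m^{1/3}}$ over the weights, the following holds outside a set of pairs $(X,X')$ of measure $e^{-m^{1/3}}$. The pair $(u_l(X^\circ),u_l(X'^\circ))$ is nearly orthonormal for every $0\le l\le L$, and every hidden layer has at least $m/10$ neurons that are active at $X^\circ$ and inactive at $X'^\circ$.*

**Proof.** First draw the weights and inputs together. Let $\varepsilon_l$ be the largest of the three deviations in layer $l$. By Bernstein's inequality, $\varepsilon_0\le m^{-1/4}$ except with probability $Ce^{-c\sqrt m}$.

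Condition on the earlier layers, with $\varepsilon_{l-1}\le m^{-1/5}$. The pairs $(g_v(X^\circ),g_v(X'^\circ))$ in layer $l$ are independent centered Gaussians. Their covariance is entrywise within $\varepsilon_{l-1}$ of the identity. Each pair can thus be coupled to a standard Gaussian pair at $L^2$ distance $O(\varepsilon_{l-1})$.

The function $\phi$ is Lipschitz and has Gaussian mean $0$ and variance $1$. So the expected Gram matrix in layer $l$ is within $O(\varepsilon_{l-1})+1/m$ of the identity. Bernstein's inequality gives

$$
\varepsilon_l\le C(\varepsilon_{l-1}+m^{-1/4})
$$

except with probability $Ce^{-c\sqrt m}$. For small enough $c_0$, induction gives $\varepsilon_l\le m^{-1/5}$ for all $l\le L$.

Each neuron is active at the first input and inactive at the second with conditional probability at least $1/5$. Hoeffding's inequality gives the required count. The total failure probability is at most $CLe^{-c\sqrt m}$, and Markov's inequality finishes the proof. ∎

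Lemma A.4 implies (T2). For (T3), we need a small-scale version of the fact that most projections of nearly orthonormal data are close to Gaussian [21].

**Lemma A.5.** *Let $u$ be a random vector that forms a nearly orthonormal pair with an independent copy, except with probability $\eta\le e^{-m^{1/4}}$. Let $w$ be an independent standard Gaussian vector. With probability at least $1-m^{-10}$ over $w$,*

$$
\Pr_u\big(|\langle w,u\rangle|\le\delta\big)\ge\delta/5 .
$$

**Proof.** Condition $u$ on $|\|u\|^2-1|\le m^{-1/5}$. This removes mass at most $\eta$, and the exceptional pairs now have probability at most $2\eta$. It suffices to prove the lower bound $\delta/4$ for the conditioned law.

Put $K(\theta)=\big(\sin(\delta\theta/2)/(\delta\theta/2)\big)^2$ and $\psi_w(\theta)=\mathbb E_ue^{\mathrm i\theta\langle w,u\rangle}$. Then $0\le K\le1$ and $\int K=2\pi/\delta$. By Fourier inversion,

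$$
\Pr_u\big(|\langle w,u\rangle|\le\delta\big)\ge\mathbb E_u\Big(1-\frac{|\langle w,u\rangle|}{\delta}\Big)_+=\frac{\delta}{2\pi}\int K(\theta)\psi_w(\theta)\,d\theta . \tag{6}
$$

The mean of the right side over $w$ is at least $\delta/3$. It remains to show that the integral is within $1/5$ of its mean.

*High frequencies.* Nearly orthonormal pairs satisfy $\|u-u'\|^2\ge1$. Hence

$$
\mathbb E_w|\psi_w(\theta)|^2=\mathbb E_{u,u'}e^{-\theta^2\|u-u'\|^2/2}\le e^{-\theta^2/2}+2\eta .
$$

The integral over $|\theta|>\log m$ therefore has mean absolute deviation at most

$$
\int_{|\theta|>\log m}e^{-\theta^2/4}\,d\theta+\frac{2\pi\sqrt{2\eta}}{\delta}\le m^{-20}.
$$

Here we used $\log(1/\delta)=O(\log^2m)$. By Markov's inequality, the deviation exceeds $1/10$ with probability at most $10m^{-20}$.

*Low frequencies.* We have

$$
\|\mathbb E\,uu^\top\|_{\rm op}\le\|\mathbb E\,uu^\top\|_F=\big(\mathbb E\langle u,u'\rangle^2\big)^{1/2}\le2m^{-1/5}.
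$$

By Cauchy–Schwarz, the integral over $|\theta|\le\log m$ is a Lipschitz function of $w$, with constant at most $\sqrt2\,m^{-1/10}\log^2m$. By Gaussian concentration, it deviates from its mean by more than $1/10$ with probability at most $2\exp(-cm^{1/5}/\log^4m)$.

Combining the two bounds with (6) proves the lemma. ∎

Fix a connected triple with $k$ in layer $l$. We apply Lemma A.5 three times.

1. Given the layers before $l-1$, apply it to $u_{l-2}(X^\circ)$ and row $j$ of $W_{l-1}$.
2. Condition the input on $|g_j(X^\circ)|\le\delta$, and apply it to $u_{l-2}(X^\circ)$ and row $j'$.
3. Reveal the rest of layer $l-1$. Condition the input on both preceding events, and apply it to $u_{l-1}(X^\circ)$ and row $k$ of $W_l$.

In each application, the row is independent of the law to which it is applied, and the hypothesis of Lemma A.5 depends only on weights already revealed. Conditioning the input increases the measure of exceptional pairs by a factor of at most $625\delta^{-4}$. On the event of Lemma A.4, this measure remains below $e^{-m^{1/4}}$.

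On that event, therefore, the triple satisfies

$$
\Pr\big(|g_j(X^\circ)|,|g_{j'}(X^\circ)|,|g_k(X^\circ)|\le\delta\big)\ge\delta^3/125\ge\delta^3/N,
$$

except with probability $3m^{-10}$. There are at most $L(\rho m)^3\le m^5$ connected triples, so a union bound gives (T3). The total failure probability is below $1/m$. Theorem 4.1 now gives the recovery statement. ∎
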